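# On multiple k-max objectives: a tight outlier bound for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; k-max objective; Multiple objectives; Assignment problem; Matroid intersection; Discrepancy

**Abstract.** We consider the $m\times m$ assignment problem with $d$ cost functions and a prescribed bound on the $k$th largest cost coefficient for each cost function and each $k\le K$. If the bounds can be met, a deterministic polynomial algorithm meets all of them after raising every $k$ by $O(\Delta^*)$, where $\Delta^*=(dK\min\{m,dK\})^{1/4}$. Achieving a small constant multiple of $\Delta^*$ is NP-hard whenever $d\le\Delta^*$ and $K$ is at least a fixed power of $m$. For such $K$ the threshold is $\Theta(\sqrt K)$ with one cost function, even for distances in the plane. It is $\Theta(m^{1/2}d^{1/4})$ for $K=m$ and $d\le m^{2/3}$. The algorithm extends to matchings in arbitrary graphs and to matroid intersection, where its solution may lack $O(\Delta^*)$ elements.

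## 1. Introduction

We study combinatorial optimization problems in which many order statistics of the costs of a solution have to be small at the same time. Let $E$ be a ground set of $n$ elements and let $F$ be a family of $m$-element subsets of $E$. For $c:E\to\mathbb Z$ and $S\subseteq E$, let $k\text{-max}_c(S)$ be the $k$th largest of the numbers $c(e)$, $e\in S$, or $-\infty$ if $k>|S|$.

Gorski and Ruzika [1] introduced the minimization of one such objective and solved it by bisection over sum problems with binary costs. They asked whether this reformulation carries over to several $k$-max objectives. We give a quantitative answer for the assignment problem, which was their motivating application.

Let cost functions $c_1,\dots,c_d$, a largest rank $K\le m$, and *targets* $t_{jk}\in\mathbb Z\cup\{\infty\}$ be given. Both $d$ and $K$ are part of the input. The problem is

$$(\mathrm{M}k\mathrm{MAX})\qquad\text{find } S\in F\text{ with } k\text{-max}_{c_j}(S)\le t_{jk}\quad(1\le j\le d,\ 1\le k\le K).$$

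Put $A_{jk}=\{e\in E: c_j(e)>t_{jk}\}$. A set $S$ has *excess* $\Delta$ if

$$|S\cap A_{jk}|\le k-1+\Delta\qquad\text{for all } j,k.$$

For integer $\Delta$ this means $(k+\Delta)\text{-max}_{c_j}(S)\le t_{jk}$, so every objective may disregard $\Delta$ additional outliers. An algorithm has excess $\Delta$ if it returns a member of $F$ with excess $\Delta$ whenever (M$k$MAX) is solvable.

The best excess attainable in polynomial time is governed by

$$\Delta^*=(dK\mu)^{1/4},\qquad \mu=\min\{m,dK\}.$$

- The assignment problem has a deterministic polynomial algorithm with excess $O(\Delta^*)$. The same bound holds for matchings and for matroid intersection if the solution may lack $O(\Delta^*)$ elements (Theorems 1 and 5).
- There is a constant $\gamma>0$ such that excess $\gamma\Delta^*$ is NP-hard for the assignment problem, provided that $d\le\Delta^*$ and $K$ is at least a fixed power of $m$ (Theorem 7).
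- For $d=1$ the transition is abrupt. Excess $O(\sqrt K)$ takes polynomial time, while excess $\gamma\sqrt K$ needs time $2^{K^{1/2-o(1)}}$ under the exponential time hypothesis (Theorem 8).

To our knowledge, matching bounds were not known even for $d=1$. Problems with one arbitrary objective and several bottleneck or $k$-max objectives are treated in [2]. For a fixed number of finite targets, assignments can be found in randomized polynomial time by exact matching [3].

When the number of targets grows, one can round a linear program. For $p$ side constraints on a matching, an error of $O(p^2)$ is obtained in [4,5]. Keeping only every $\Delta$th rank, this gives excess $O(K^{2/3})$ for $d=1$. Even an error linear in $p$ would give only $O(\sqrt{dK})$ in this way, which exceeds $\Delta^*$ by the factor $d^{1/4}$ when $K=m$. The randomized methods of [6,7], with their parameters balanced, lead to an error of order $m^{2/3}$ up to logarithmic factors. For $K=m$, our bound reaches this order only at $d=m^{2/3}$. Rounding that approximately preserves the weights of colour classes is studied in [8], and logarithmic bounds for prefix constraints on a single matroid appear in [9].

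Our proofs build on several known ideas. Merging matchings in pairs goes back to Arora, Frieze and Kaplan [6]. Lemma 3 is a partial colouring argument in the style of [10,11]. Such arguments were run inside a matroid polytope in [12] and applied to families of permutations in [13]. Lemma 4 extends counting arguments for one matroid [14] and for bipartite matchings [5]. Composing a gap problem with a Hadamard matrix is an idea of Charikar, Newman and Nikolov [15].

In the image registration model of [1], points of two images are paired and the $k-1$ worst pairs are treated as noise. Problem (M$k$MAX) lets the user prescribe the whole profile of the $K$ largest deviations, for several features at once. With one feature, any attainable profile can be reached at the price of $O(\sqrt K)$ further outliers, however large the images are. The lower bound already holds for Euclidean distances between planar point sets.

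## 2. Algorithm

In this section, $F$ consists either of the $m$-edge matchings of a graph or of the $m$-element common independent sets of two matroids, given by independence oracles. Matchings, respectively common independent sets, of any size are called *partial solutions*. We call $F$ *extendable* if every partial solution with at most $m$ elements is contained in a member of $F$. Assignments, perfect matchings of complete graphs and spanning arborescences of complete digraphs are extendable.

We also allow a sum objective with weights $w\ge0$. We write $\chi_A$ for the incidence vector of $A$ and $x(A)=\sum_{e\in A}x_e$. All implied constants are absolute, and we do not optimize them.

Each target is a bound on a sum with binary costs. This gives the relaxation

$$(\mathrm{LP})\qquad\min\{\,w\cdot x:\ x\in\operatorname{conv}\{\chi_S:S\in F\},\ \ x(A_{jk})\le k-1\ \text{ for all } j,k\,\}.$$

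The algorithm approximates a solution of (LP) by an average of $q$ partial solutions and repeatedly halves $q$. All pairs are merged in one joint rounding step, so that they share its error.

**Algorithm 1** Halving algorithm for (M$k$MAX)

```
Input:  F, cost functions c_j, targets t_jk, weights w >= 0.
Output: A partial solution I, or "infeasible".
 1: Solve (LP). If it has no solution, return "infeasible".
 2: Write the optimum as a convex combination of at most n+1 members of F.
 3: q <- least power of two with q >= m(n+1).
 4: Round the coefficients down to multiples of 1/q and give the remaining
    weight to the empty set. This yields q partial solutions.
 5: while q > 1 do
 6:    Pair the partial solutions and put the pairs on disjoint ground sets.
 7:    Round the midpoints of all pairs together, using Lemma 2.
 8:    q <- q/2
 9: end while
10: Delete elements from the remaining partial solution I until |I| <= m.
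11: return I
```

**Theorem 1.** *If (LP) is infeasible, then so is (M$k$MAX). Otherwise Algorithm 1 returns a partial solution $I$ with excess $O(\Delta^*)$ such that $m-O(\Delta^*)\le|I|\le m$ and $w(I)$ is at most the optimal value of (LP). In particular, if $F$ is extendable, then $I$ extends to a member of $F$ with excess $O(\Delta^*)$.*

A *list* on a set $U$ is a sequence of distinct elements of $U$. Given several lists, we call an element *listed* if it occurs in at least one of them. For $z\in\mathbb R^U$, let $\|z\|_{\mathrm{pre}}$ be the maximum of $|z(A)|$ over all prefixes $A$ of the lists. Line 7 rests on the following statement.

**Lemma 2.** *Let $x$ lie in the independence polytopes of two matroids on $U$. Consider lists of total length at most $T$ with at most $N$ listed elements, where $N,T\ge1$, and put $R=(NT)^{1/4}$. Let $w,w'\ge0$, where $w'$ vanishes on unlisted elements. Then there is a common independent set $I$ with*

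$$\|\chi_I-x\|_{\mathrm{pre}}=O(R),\qquad |I|\ge x(U)-O(R),\qquad w(I)\le w\cdot x,\qquad w'(I)\le w'\cdot x .$$

**Proof of Theorem 1.** The first claim is clear. Let $x$ be optimal for (LP). For fixed $j$ the sets $A_{jk}$ are nested. Let $A_j$ be the largest of them and let $A=\bigcup_jA_j$. Then $x(A_j)\le K$ and $x(A)\le\mu$. Hence

$$w'=\frac1\mu\chi_A+\frac1{dK}\sum_j\chi_{A_j}$$

satisfies $w'\cdot x\le2$. Let $x^q$ be the average of the incidence vectors of the current $q$ partial solutions. After line 4 we have $x^q\le x$ and $x^q(E)\ge m-1$.

Consider an iteration that starts with $w'\cdot x^q\le2$. For each pair $I_1,I_2$, take a separate copy of $I_1\cup I_2$. The partial solutions inside this copy are the common independent sets of two matroids. For matchings, this holds because the union of two matchings is bipartite. Take the direct sums of these matroids over all pairs, and let $y$ equal $(\chi_{I_1}+\chi_{I_2})/2$ on each copy. Copies inherit costs and weights.

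The $j$th list consists of all copies of elements of $A_j$, in order of non-increasing $c_j$. The copies of the elements of $A_{jk}$ form a prefix of this list. The $y$-values of the copies of an element $e$ are at least $1/2$ each and sum to $qx^q_e/2$. So $e$ has at most $qx^q_e$ copies. Since $w'\cdot x^q\le 2$, Lemma 2 applies to $y$ with

$$N=2q\mu,\qquad T=2qdK,\qquad R=\sqrt{2q}\,\Delta^* .$$

It yields one partial solution for each pair. After division by $q/2$, its guarantees read

$$x^{q/2}(A_{jk})\le x^q(A_{jk})+O(\Delta^*/\sqrt q),\qquad x^{q/2}(E)\ge x^q(E)-O(\Delta^*/\sqrt q),$$

together with $w\cdot x^{q/2}\le w\cdot x^q$ and $w'\cdot x^{q/2}\le w'\cdot x^q\le2$.

As $q$ runs through powers of two, the errors sum to $O(\Delta^*)$. Line 10 preserves the claimed properties. An extension of $I$ to a member of $F$ adds only $O(\Delta^*)$ elements. □

The proof of Lemma 2 needs two tools. The first moves a point to a face of small dimension while changing the prefix sums only slightly.

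**Lemma 3.** *Let $Q\subseteq[0,1]^U$ be a polytope, $x\in Q$, and $\rho\ge1$ an integer. Suppose that there are at most $200\rho$ disjoint classes $J\subseteq U$ and signs $\sigma_e\in\{\pm1\}$ such that every $y\in Q$ has the form*

$$y_e=x_e+\sigma_ez_J\quad(e\in J),\qquad y_e=x_e\quad(e\text{ in no class}).$$

*Suppose that the lists have total length at most $T$ and that the classes contain at most $N$ listed elements in total, where $N,T>0$. Then, for any three linear functions, there is a point $y$ on a face of $Q$ of dimension at most $6\rho$ that agrees with $x$ in these functions and satisfies*

$$\|y-x\|_{\mathrm{pre}}=O(\sqrt{NT}/\rho).$$

**Proof.** We may assume $N\le T$. We use the coordinates $z$, so that $x$ becomes $0$ and the Euclidean norm satisfies $\|z\|^2\le200\rho$ on $Q$.

Put $\ell=N/\rho$ and let $B\ge1$ be the least power of two with $B\ge T/\rho$. A *dyadic interval* consists of the entries in positions $t2^h+1,\dots,(t+1)2^h$ of a list, provided that all these positions exist. We impose the following equations:

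- $z_J=0$ for every class with more than $\ell$ listed elements;
- $(y-x)(Y)=0$ for every dyadic interval $Y$ of length $B$;
- the three linear functions keep their values.

These are at most $(\rho-1)+\rho+3\le4\rho$ equations. Let $Q'$ be the part of $Q$ that satisfies them. It suffices to find a point with the required error on a face of $Q'$ of dimension at most $2\rho$. If $N<\rho$, no listed coordinate varies on $Q'$, and any vertex will do. So assume $N\ge\rho$, which gives $B\le2T/\rho$.

*The potential.* Let $Y$ be a dyadic interval of length $B2^{-i}$, $i\ge1$. On $Q'$ we have $(y-x)(Y)=g_Y\cdot z$, where the $J$th entry of $g_Y$ is $\sum_{e\in Y\cap J}\sigma_e$ if $J$ has at most $\ell$ listed elements, and zero otherwise. Thus $\|g_Y\|^2\le\ell|Y|$. Define

$$v_Y=\frac{g_Y}{100\sqrt{\ell|Y|}},\qquad \omega_Y=\frac{3^{-i}}6,\qquad \varphi(a)=1+a^4,$$

$$\Phi(z)=\sum_Y\omega_Y\,\varphi(v_Y\cdot z),\qquad \Psi(z)=\Phi(z)-\frac{\|z\|^2}{400}.$$

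There are at most $2^i\rho$ intervals of length $B2^{-i}$, so $\Psi(0)\le\rho/3$. We move $z$ inside $Q'$, starting at $0$, without increasing $\Psi$. Then $\Phi(z)\le\rho/3+\rho/2<\rho$ at all times.

Call $Y$ *frozen* if $\omega_Y\varphi(v_Y\cdot z)\ge1$. Fewer than $\rho$ intervals are frozen. Let $W$ be the space of directions parallel to the minimal face of $Q'$ containing $z$ and orthogonal to $v_Y$ for all frozen $Y$. We stop when $\dim W<\rho$. That face then has dimension less than $2\rho$.

*One step.* Otherwise $W$ contains $\rho$ orthonormal vectors. Since $\|v_Y\|^2\le10^{-4}$, one of them, say $u$, satisfies

$$\sum_Y\omega_Y\varphi(v_Y\cdot z)(v_Y\cdot u)^2\le10^{-4}\,\Phi(z)/\rho\le10^{-4}.$$

Choose its sign so that $\nabla\Psi(z)\cdot u\le0$, and move to $z+\tau u$ with the largest $\tau\le1$ that stays in $Q'$. For $|\xi|\le1$ we have

$$\varphi(a+\xi)\le\varphi(a)+\varphi'(a)\xi+7\xi^2\varphi(a),$$

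because $6a^2+4|a|+1\le7(1+a^4)$. Therefore

$$\Psi(z+\tau u)-\Psi(z)\le\tau^2\Big(\frac7{10^4}-\frac1{400}\Big)\le-\frac{\tau^2}{1000}.$$

As $\Psi\ge-\rho/2$, there are $O(\rho)$ steps with $\tau=1$. The dimension of the minimal face never increases, and every other step lowers it. So the process stops after $O(\rho)$ steps.

*The error.* Before $Y$ is frozen, $|v_Y\cdot z|\le\omega_Y^{-1/4}$. One step changes $v_Y\cdot z$ by less than one, and it stays constant once $Y$ is frozen. Every prefix is a disjoint union of dyadic intervals of length $B$ and at most one dyadic interval of each smaller length. Hence

$$\|y-x\|_{\mathrm{pre}}\le\sum_{i\ge1}100\sqrt{\ell B2^{-i}}\,\big((6\cdot3^i)^{1/4}+1\big)=O(\sqrt{\ell B})=O(\sqrt{NT}/\rho).\qquad\square$$

The second tool shows that faces of a matroid intersection polytope have the class structure required in Lemma 3.

Let $x\in(0,1)^U$ lie in the intersection $P$ of two independence polytopes. For each matroid, choose a maximal chain of *tight* sets, that is, of sets $X$ whose rank equals $x(X)$. The differences of consecutive members of a chain are its *blocks*. By standard uncrossing (see, e.g., [14]), the incidence vectors of a maximal chain span those of all tight sets. So the affine hull of the minimal face of $P$ containing $x$ is obtained by fixing all block sums.

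Block sums are integers, so every block has at least two elements. A block with exactly two elements has sum one, and we call it a *link*. Each element lies in at most one link of each matroid. The links therefore form a multigraph on $U$ whose components are paths and even cycles, including single elements and cycles of length two.

**Lemma 4.** *Let $D$ be the dimension of the minimal face of $P$ containing $x$.*

*(a) The link graph has at most $4D$ components.*

*(b) Suppose that every element of a set $I$ lies in a link of each matroid and that $I$ contains no link. Then $I$ is independent in both matroids.*

**Proof.** (a) Let $a_i$ be the number of elements in no link of the $i$th matroid. That matroid has at most $(|U|-a_i)/2+a_i/3$ blocks. Subtracting the numbers of blocks from $|U|$ gives $D\ge(a_1+a_2)/6$. Each path contributes exactly two to $a_1+a_2$, so there are at most $3D$ paths. The alternating $\pm1$ vector on a cycle preserves all block sums. These vectors have disjoint supports, so there are at most $D$ cycles.

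(b) Let $X$ be the chain member preceding the block of an element $e$. The rank of $X\cup\{e\}$ is at least $x(X)+x_e$, which exceeds the rank of $X$. So $X$ does not span $e$. The set $I$ lies in the union of the blocks and meets each block at most once. Adding its elements in the order of the chain thus raises the rank each time. □

**Proof of Lemma 2.** Let $r$ be the least power of two with $r\ge R$. We modify $x$ by two kinds of operations. Applications of Lemma 3 always preserve $x(U)$, $w\cdot x$ and $w'\cdot x$. *Discarding* an element sets its coordinate to zero permanently. This changes $x(U)$ and each prefix sum by at most one, and it does not increase $w\cdot x$ or $w'\cdot x$.

*Stage 1: Reducing the dimension.* In both matroids, delete the elements with $x_e=0$ and contract those with $x_e=1$. The latter will belong to $I$. This amounts to passing to a face of the polytope. Let $Q$ be the minimal face containing $x$, and let $D$ be its dimension.

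If $D\ge12r$, apply Lemma 3 with $\rho=\lfloor D/12\rfloor\ge D/24$. The classes are the components of the link graph, with alternating signs. By Lemma 4(a) there are at most $4D\le96\rho$ of them. The dimension drops to at most $D/2$, with prefix error $O(R^2/D)$.

Repeat these operations until $D<12r$ and all remaining coordinates are fractional. The errors form a geometric series with sum $O(R^2/r)=O(R)$.

*Stage 2: Cutting paths.* Discard the end elements of every path and one element of every cycle of the link graph. These are $O(r)$ elements. At most $48r$ paths remain, which we call *strands*. Each of their elements lies in a link of each matroid.

Along a strand, the coordinates alternate between $\alpha$ and $1-\alpha$ for some $\alpha\in[0,1]$. We maintain this form from now on. A discarded element splits its strand into at most two strands. A strand whose coordinates become integral is fixed and no longer counted. By Lemma 4(b), any integral vector reached in this way gives a common independent set.

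For $i=0,1,\dots,\log_2r$, put $\rho_i=r2^{-i}$ and $N_i=N16^{-i}$. We maintain the following invariant, which holds for $i=0$:

*At the start of round $i$ there are at most $48\rho_i$ strands, with at most $N_i$ listed elements in total.*

In round $i$, let $\lambda=N_i/(96\rho_i)$ and discard every $(\lfloor\lambda\rfloor+1)$th listed element along each strand. This discards at most $96\rho_i$ elements. It leaves at most $144\rho_i$ strands, each with at most $\lambda$ listed elements.

Let $Q$ be the cube obtained by varying the parameters $\alpha$ of the strands independently. Apply Lemma 3 with $\rho_i$ and $N_i$, taking the strands as classes. The new point lies on a face of the cube of dimension at most $6\rho_i$. So at most $6\rho_i$ strands remain, with at most $6\rho_i\lambda=N_i/16$ listed elements. This proves the invariant.

Round $i$ lowers $x(U)$ by at most $96\rho_i$, and its prefix error is at most

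$$96\rho_i+O(\sqrt{N_iT}/\rho_i)=O(2^{-i}R).$$

Both quantities sum to $O(R)$.

After the last round at most six strands remain. They contain at most $N/(16r^4)<1$ listed elements, and hence none. On each of them choose $\alpha\in\{0,1\}$ so that $w\cdot x$ does not increase. This changes $x(U)$ by at most six in total and affects neither $w'\cdot x$ nor any prefix sum. □

**Theorem 5.** *Algorithm 1 can be implemented deterministically in polynomial time. The same holds for the extension of its output when $F$ is extendable.*

**Proof.** The sum problem over $F$ is polynomially solvable. Hence lines 1 and 2 take polynomial time by the equivalence of optimization and separation [16]. There are $O(\log n)$ iterations, each on a ground set of at most $qn$ elements. Each iteration uses Lemma 3 a logarithmic number of times, and each use takes polynomially many steps.

Minimal faces, maximal tight chains and maximal step lengths in matroid polytopes are computable in polynomial time [16]. The potential $\Psi$ has rational coefficients. In place of orthonormal vectors, we use an orthogonal rational basis of $W$ with lengths in $[1/2,1]$. A full step then still lowers $\Psi$ by a constant. The equations defining $W$ have polynomial encoding length independently of the current point. So each step adds only polynomially many bits to the common denominator of its coordinates.

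If $F$ is extendable, the output can be completed greedily. □

The bisection of [1] can be combined with Algorithm 1. Suppose that we want to minimize $\max_{j,k}f_{jk}(k\text{-max}_{c_j}(S))$ for efficiently computable non-decreasing functions $f_{jk}$, as in a weighted Tchebycheff scalarization. Each of the at most $dKn$ candidate values defines targets. The least candidate for which (LP) is feasible is at most the optimum, and Algorithm 1 meets its targets in the sense of Theorem 1.

## 3. Hard instances

We now let $F$ be the set of perfect matchings of the complete bipartite graph with $m$ vertices on each side.

We use the following form of the PCP theorem [17]. There is an $\varepsilon>0$ such that, for 3-CNF formulas in which each variable occurs at most five times, it is NP-hard to distinguish satisfiable formulas from those in which every truth assignment violates at least an $\varepsilon$-fraction of the clauses. We call the latter formulas *far from satisfiable*.

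**Lemma 6.** *There is a constant $\beta>0$ with the following property. Consider such a formula with $s$ clauses, and positive integers $a,b,L,M,m$ such that $b$ is a power of two, $ab$ divides $M$, $s\le M$ and $10ML\le m$. In time polynomial in $m$, one can construct an $m\times m$ assignment instance of (M$k$MAX) with $ab$ cost functions and ranks at most $10ML/a$ such that:*

*(a) If the formula is satisfiable, the instance is solvable.*

*(b) If the formula is far from satisfiable, no assignment has excess $\beta\min\{M,L\sqrt b\}$.*

*(c) In either case (LP) is feasible.*

**Proof.** *Equations.* Take $\lfloor M/s\rfloor$ copies of the formula on disjoint variables, and add clauses on fresh variables until there are $M$ clauses. Encode true and false by $+1$ and $-1$. Replace each clause by the equation saying that its three literals and two fresh slack variables sum to one. The slack variables can be chosen in $\{\pm1\}$ to achieve this exactly when the clause is satisfied.

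We obtain $M$ equations

$$\sum_{o\in i}\sigma_o\,y_{v(o)}=1, \tag{1}$$

where $o$ runs over the five occurrences in equation $i$, with variable $v(o)$ and sign $\sigma_o$. If the formula is far from satisfiable, every $\pm1$ vector violates at least $\varepsilon M/2$ equations.

Divide the equations into $a$ *families*, each consisting of $M/(ab)$ *groups* of $b$ equations. Number the equations of each group from $1$ to $b$. Let $H$ be the $b\times b$ Sylvester–Hadamard matrix. Its entries are $\pm1$, and $\|Hu\|=\sqrt b\,\|u\|$ for all $u$.

*Graph.* For a variable with $\kappa$ occurrences, take a cycle of length $4L\kappa$ whose edges are labelled $+1$ and $-1$ alternately. Split it into $2\kappa$ paths of $2L$ edges, called *segments*. Index the segments by the pairs $(o,\tau)$, where $o$ is an occurrence of the variable and $\tau\in\{\pm1\}$.

These cycles have $20ML$ vertices in total. Add $m-10ML$ isolated edges. The result is a spanning subgraph of the complete bipartite graph, called the *skeleton*. All other edges are *foreign*.

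*Costs and targets.* For a group $g$ and a sign $\tau$, the *level* $(g,\tau)$ is the union of the $5b$ segments $(o,\tau)$ with $o$ in an equation of $g$.

There is one cost function for each family and each row $j$ of $H$. For this cost function, the *upper half* of a level $(g,\tau)$ of the family is defined as follows. From each segment $(o,\tau)$ with $o$ in the $i$th equation of $g$, it contains the edges labelled $\tau H_{ji}\sigma_o$. The other edges of the level form its lower half.

In decreasing order of cost, the foreign edges come first. They are followed by the levels of the family in a fixed order, each upper half directly before its lower half. The remaining skeleton edges come last.

We require that $S$ contain no foreign edge. For a level $(g,\tau)$ with $h$ preceding levels, we also require that $S$ have at most

$$5bLh+\frac L2\big(5b+\tau(H\mathbf 1)_j\big) \tag{2}$$

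edges among the foreign edges, the preceding levels and the upper half of $(g,\tau)$. Here $\mathbf 1$ is the all-ones vector. The number (2) is an integer between $5bLh+2bL$ and $5bLh+3bL$. So these requirements are targets with distinct ranks, none exceeding $10ML/a$. All other targets are infinite.

*Proof of (a) and (c).* Let $y$ be a solution of (1) with entries in $[-1,1]$. On the cycle of $v$, give value $(1\pm y_v)/2$ to the edges labelled $\pm1$. Give value one to the isolated edges. This is a fractional assignment.

Each segment carries total value $L$, of which $L(1+\tau H_{ji}\sigma_oy_{v(o)})/2$ lies in the upper half. By (1), every bound (2) holds with equality. For (a), take a $\pm1$ solution. For (c), give value $1/2$ to the slack variables and $0$ to all others.

*Proof of (b).* Suppose that an assignment $S$ has excess $\Delta=\beta\min\{M,L\sqrt b\}$. It contains $f\le\Delta$ foreign edges. Each segment contains at most $L$ edges of $S$. Since $S$ has $m-f$ skeleton edges, the shortfalls from $L$ sum to at most $f$.

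For a segment $(o,\tau)$, let $y_{o,\tau}\in[-1,1]$ be the sum of the labels of its edges in $S$, divided by $L$. Define

$$u^\tau_i=\sum_{o\in i}\sigma_oy_{o,\tau}-1\in[-6,6],$$

and let $u_g^\tau$ be the restriction of $u^\tau$ to the group $g$. In the set bounded by (2), the $f$ foreign edges make up for all shortfalls. So the number of edges of $S$ in this set is at least

$$5bLh+\frac L2\Big(5b+\tau\big(H(u_g^\tau+\mathbf 1)\big)_j\Big).$$

Comparing with (2) gives

$$\tau\,(Hu^\tau_g)_j\le\frac{2\Delta}L\qquad\text{for all } g,\ j,\ \tau. \tag{3}$$

At most $2\Delta$ cycles meet a foreign edge of $S$. Call an equation *damaged* if it involves the variable of such a cycle. There are at most $10\Delta$ damaged equations. On every other cycle, $S$ consists of all edges with one label $y_v\in\{\pm1\}$. Hence $u^+$ and $u^-$ agree on undamaged equations.

Let $u$ be this common value on undamaged equations and zero on damaged ones, and put $z^\tau=u^\tau-u$. Then $\|z^\tau\|^2\le360\Delta$. Using (3) for both signs,

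$$|(Hu_g)_j|\le\frac{2\Delta}L+|(Hz^+_g)_j|+|(Hz^-_g)_j| .$$

Take Euclidean norms over the $M$ pairs $(g,j)$ and divide by $\sqrt b$. This yields

$$\|u\|\le\frac{2\Delta\sqrt M}{L\sqrt b}+\|z^+\|+\|z^-\|\le\big(2\beta+38\sqrt\beta\big)\sqrt M. \tag{4}$$

On the other hand, extend the signs $y_v$ arbitrarily to all variables. At least $\varepsilon M/2-10\Delta$ undamaged equations are violated, and each of them has $|u_i|\ge2$. Thus $\|u\|^2\ge(2\varepsilon-40\beta)M$. This contradicts (4) if $\beta$ is small enough in terms of $\varepsilon$. □

From now on let $\gamma=\beta/60$.

**Theorem 7.** *Let $K=K(m)$ and $d=d(m)$ be computable in time polynomial in $m$. Suppose that $m^\delta\le K\le m$ for some fixed $\delta>0$ and that $1\le d\le\Delta^*$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm has excess $\gamma\Delta^*$ for the assignment problem with these parameters. For $d=1$, this remains true when the costs are squared Euclidean distances between integer points in the plane.*

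**Proof.** Given a formula with $s$ clauses, choose $m$ polynomial in $s$ so that $K\ge\max\{4s^2,8000\}$. Let $a=\lfloor\mu/K\rfloor$, and let $b$ be the largest power of two not exceeding $dK/\mu$. Then $1\le ab\le d\le\Delta^*$. Put

$$M=ab\Big\lfloor\frac{\Delta^*}{ab}\Big\rfloor,\qquad L=\Big\lfloor\frac{aK}{10M}\Big\rfloor .$$

We have $\Delta^*\ge M\ge\Delta^*/2\ge\sqrt K/2\ge s$. Moreover, $10ML\le aK\le m$, and the ranks in Lemma 6 are at most $K$.

From $(\Delta^*)^4=dK\mu\le\Delta^*\mu^2$ we get $\Delta^*\le\mu^{2/3}$. Since $aK\ge\mu/2$, it follows that

$$\frac{aK}{10M}\ge\frac{\mu}{20\Delta^*}\ge\frac{\mu^{1/3}}{20}\ge1.$$

Consequently $L\ge1$ and

$$L\sqrt b\ge\frac{\mu}{40\Delta^*}\sqrt{\frac{dK}{2\mu}}\ge\frac{\Delta^*}{60}.$$

Apply Lemma 6 and add $d-ab$ cost functions with infinite targets. By running an algorithm with excess $\gamma\Delta^*$ and checking its output, we could distinguish satisfiable formulas from those far from satisfiable.

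Now let $d=1$. Replace the distinct costs of the skeleton edges by equally spaced lengths in $[1,1.1]$, keeping their order. Realize each cycle as a convex polygon inscribed in a circle with these side lengths. Its vertices belong alternately to the two point sets.

The smallest arc $\theta$ of such a polygon is at most $\pi/2$, and every diagonal cuts off arcs of at least $2\theta$ on both sides. So every diagonal has length at least $2\cos(\theta/2)\ge\sqrt2$. Place the polygons and the isolated edges at mutual distances of at least two. Then all foreign edges are longer than all skeleton edges.

Put the targets halfway between consecutive lengths. Coordinates of inverse polynomial accuracy then suffice, and they can be computed by bisection on the radii. Scaling them to integers and squaring the distances leaves the sets $A_{jk}$ unchanged. □

The construction has two further consequences.

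First, apply it to one fixed formula that is far from satisfiable. By Lemma 6(c), for all sufficiently large $K$, all $m\ge K$ and all $d\le\Delta^*$, there is an instance in which (LP) is feasible but no assignment has excess $\gamma\Delta^*$. In this range, Theorem 1 is therefore optimal as a rounding theorem without any complexity assumption.

Second, partial solutions cannot be avoided when $F$ is not extendable. Let $F$ consist of the perfect matchings of the skeleton only. Then no equation is damaged, and the proof of (b) needs only $\Delta\le\beta L\sqrt b$. Take $a=b=1$, $M=s$, $K=m=10ML$, and let $L$ be a large power of $s$. It follows that excess $m^{1-\delta}$ is NP-hard for perfect matchings in bipartite graphs, for every fixed $\delta>0$.

We end with the running time needed below the threshold. By ETH we mean the hypothesis that 3-SAT has no randomized algorithm whose running time is subexponential in the number of variables.

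**Theorem 8.** *Consider the assignment problem with $d=1$, and fix a rational number $0<\alpha\le1/2$. Excess $\gamma K^\alpha$ is achieved by a randomized algorithm in time $2^{O(K^{1-\alpha}\log K)}$ times a polynomial in the input size. Under ETH, the first factor cannot be replaced by $2^{K^{1-\alpha-\delta}}$ for any $\delta>0$.*

**Proof.** We may assume that $K\ge2$ and that the targets are non-increasing in $k$. Let $\Delta=\lfloor\gamma K^\alpha\rfloor$. Keep only the rank $K$ and the ranks divisible by $\Delta+1$. These are $p=O(K^{1-\alpha})$ ranks. For every $k$ there is a kept rank in $[k,k+\Delta]$, so an assignment that meets the kept targets has excess $\Delta$.

The successive differences of the kept sets $A_{1k}$ form $p$ layers. Give the edges of the $i$th layer weight $mK^p+K^{i-1}$, and give all other edges weight zero. Enumerate the at most $K^p$ vectors of layer counts that satisfy the kept targets. Each has sum less than $K$, so an assignment has the corresponding total weight exactly when it has these counts. A perfect matching of prescribed weight can be found in randomized time polynomial in $m$ and the largest weight [3]. This proves the upper bound.

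Under ETH, formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [18]. Dinur's PCP theorem [19], followed by the linear-size occurrence reductions of [20,17], transforms them into instances of our gap problem with $s=\nu(\log\nu)^{O(1)}$ clauses. Apply Lemma 6 with

$$a=b=1,\qquad M=s,\qquad m=K=\big\lceil(20s)^{1/(1-\alpha)}\big\rceil,\qquad L=\Big\lfloor\frac K{10s}\Big\rfloor .$$

Then $20s\le K^{1-\alpha}\le21s$. Hence $L\ge K^\alpha$ and $M\ge K^\alpha/21$, so excess $\gamma K^\alpha$ suffices to solve the gap problem. We may assume $\delta<1$. The faster algorithm would then take time $2^{O(s^{1-\delta})}=2^{o(\nu)}$, contradicting ETH. □

## 4. Future research

For the assignment problem, the binary cost reformulation of [1] extends to arbitrarily many $k$-max objectives at the price of $O(\Delta^*)$ additional outliers. In the range of Theorem 7, no polynomial method improves on this by more than a constant factor unless $\mathrm P=\mathrm{NP}$.

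Our constants are large, and a combinatorial algorithm with small constants would be needed for use in registration. The planar lower bound relies on long cycles, so it says nothing about points on a line. It is also natural to ask whether Theorem 1 extends to linear matroid parity, which would require a substitute for Lemma 4.

## References

[1] J. Gorski, S. Ruzika, On k-max-optimization, Operations Research Letters 37 (2009) 23–26.

[2] J. Gorski, K. Klamroth, S. Ruzika, Generalized multiple objective bottleneck problems, Operations Research Letters 40 (2012) 276–281.

[3] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[4] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen, New approaches to multi-objective optimization, Mathematical Programming 146 (2014) 525–554.

[5] E. Hogan, A. Scott, D. Tsarev, Colour-balanced subgraphs, arXiv:2604.09449, 2026.

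[6] S. Arora, A. Frieze, H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Mathematical Programming 92 (2002) 1–36.

[7] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: Proceedings of SODA, 2011, pp. 1080–1097.

[8] Achieving fairness with hard constraints in scheduling, matching, and matroid intersection, preprint, arXiv:2612.47190.

[9] K. Bérczi, S. Liu, V. Reis, J. Tarnawski, Weighted equitability and matroid-constrained discrepancy, arXiv:2608.13983, 2026.

[10] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM Journal on Computing 44 (2015) 1573–1582.

[11] A. Levy, H. Ramadas, T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, arXiv:1611.08752, 2016.

[12] N. Bansal, V. Nagarajan, Approximation-friendly discrepancy rounding, arXiv:1512.02254, 2015.

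[13] J.H. Spencer, A. Srinivasan, P. Tetali, The discrepancy of permutation families, manuscript.

[14] F. Grandoni, R. Zenklusen, Optimization with more than one budget, arXiv:1002.2147, 2010.

[15] M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, in: Proceedings of SODA, 2011, pp. 1607–1614.

[16] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[17] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998) 634–652.

[18] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[19] I. Dinur, The PCP theorem by gap amplification, Journal of the ACM 54 (3) (2007) Article 12.

[20] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences 43 (1991) 425–440.
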